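# The Number of Feedback Switches Needed to Learn to Control Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive regulator can learn without injecting a probing signal, by switching between linear state feedbacks. We ask how many switches this takes when no stabilizing feedback is given. We consider continuously observed linear diffusions with $n$ states, $m\le n$ inputs, isotropic noise and quadratic cost. The systems are well conditioned, with an input matrix of full column rank and a bounded controllability index. The horizon $T$ and these bounds are known, and large gains are allowed. We construct a policy with $4\log_2 m+O(1)$ gains whose expected regret is at most $\mathrm{poly}(n)\sqrt T$. Conversely, for $m=2n/3$ and controllability index three, every policy with $o(\log n)$ gains has worst-case expected regret at least $\exp(n^{1-o(1)})$ for all $T\ge n$. So the number of gains needed for polynomial regret is of order $\log n$, and below this order the cost is nearly exponential. The policy uses high-gain feedback to turn process noise into excitation. The lower bound shows that, with constant probability, one gain can enlarge the explored part of the input space by only a constant factor.

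**Index Terms:** Adaptive Stabilization; Regret Bounds; Switching Complexity; High-Gain Feedback; Random Matrices.

## I. Introduction

The optimal regulator of a linear diffusion with quadratic cost is a constant linear feedback. When the dynamics are unknown, the simplest adaptive scheme keeps this architecture and replaces the gain from time to time. The learning algorithm then acts on the plant only through its choice of gains and switching times.

Shirani Faradonbeh and Shirani Faradonbeh [1] propose a policy of this form. It randomizes the gain at geometrically spaced times, and they give a regret bound of order $\sqrt T\log T$. The policy is supplied with a *stabilization oracle*, a set of models whose optimal feedbacks stabilize the true system. In discrete time, square-root regret from a given stabilizer is well understood and is optimal [2], [3].

Several works dispense with a stabilizer. Classical switching controllers search through a list of candidates [4], [5]. In discrete time, a few random feedback gains suffice to learn a stabilizer [6], but the state can become very large meanwhile. Chen and Hazan [7] prove that this is unavoidable: every discrete-time policy pays $2^{\Omega(n)}$ on some fully actuated system. Underactuation creates further obstacles [8]. In continuous time, a stabilizer is learned from many short trajectories in [9]. The recent work [10] covers a single trajectory, using random open-loop inputs and additive excitation.

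These results leave two questions about the policy class of [1]. Can it do without the oracle at a cost polynomial in the dimension? If so, how many switches does it need? Counting parameters suggests very few. Each gain $L$ reveals $A+BL$, so for $m\le n$ two gains determine $(A,B)$ and a third can exploit it.

We show that the first answer is yes and that the count is misleading. For well-conditioned systems with full-column-rank $B$, bounded controllability index and known horizon, $O(\log m)$ gains give expected regret $\mathrm{poly}(n)\sqrt T$ (Theorems 2 and 3). The number of gains does not depend on $T$. On one such class, with $m=2n/3$, at most $c_\varepsilon\log n$ gains force regret $\exp(n^{1-\varepsilon})$ for every $T\ge n$ (Theorem 1). This lower bound allows randomization, data-dependent switching times and gains of any size. To our knowledge, it is the first bound of this kind on the number of switches.

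The main difficulty is that one gain of unrestricted size can act on many time scales at once. We need two facts about an arbitrary gain acting through a partly unknown matrix. First, if the gain is strong in many directions, then with constant probability it creates a fast unstable mode. Second, outside a subspace of small dimension, the input it generates varies not much faster than that mode grows. The Gaussian hard instance follows the idea of [7]. We also use the fractional-moment estimate of Aizenman and Molchanov [11], and the negative second moment identity as used in [12].

Section II states the problem. Section III gives the lower bound, Section IV the identification procedure, and Section V the policy and its regret. Section VI concludes. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_k$ for the $k$-th largest singular value. For an orthogonal projection $P$, we put $P^\perp=I-P$. The vectors $e_i$ form the standard basis. The letters $c,C$ denote positive constants, absolute unless a dependence is indicated.

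## II. Problem Statement

The state $X_t\in\mathbb R^n$, $n\ge2$, and the input $U_t\in\mathbb R^m$, $m\le n$, satisfy

$$dX_t=(AX_t+BU_t)\,dt+dW_t,\qquad X_0=0, \tag{1}$$

where $W$ is a standard Brownian motion. The running cost is $c_t=|X_t|^2+|U_t|^2$.

For a stabilizable pair $(A,B)$, let $K=\mathcal K(A,B)$ be the positive definite solution of $A^\top K+KA-KBB^\top K+I=0$. The optimal gain is $L_\star=\mathcal L(A,B)=-B^\top K$, and the optimal average cost is $\operatorname{tr}K$. For any input, Itô's formula gives

$$d(X_t^\top KX_t)=\big(|U_t-L_\star X_t|^2-c_t+\operatorname{tr}K\big)dt+2X_t^\top K\,dW_t. \tag{2}$$

The expected regret of a policy $\pi$ is

$$\mathcal R_\pi(T)=\mathbb E\int_0^Tc_t\,dt-T\operatorname{tr}K .$$

Let $\mathcal F_t$ be generated by the state path up to time $t$ and by a private random seed.

**Definition 1 (Policies with $N$ gains).** Such a policy consists of stopping times $0=t_0\le t_1\le\dots\le t_N=\infty$ and $\mathcal F_{t_j}$-measurable matrices $L_j$. It applies $U_t=L_jX_t$ for $t_j\le t<t_{j+1}$.

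**Definition 2 (System class).** For an integer $\nu\ge1$ and a real $\kappa\ge1$, the class $\mathcal C_{n,m}(\nu,\kappa)$ consists of the pairs $(A,B)$ with

$$\|A\|,\ \|B\|,\ \|\mathcal K(A,B)\|\le\kappa,\qquad \sigma_m(B)\ge\frac1\kappa,\qquad \sigma_n\big([B,AB,\dots,A^{\nu-1}B]\big)\ge\frac1\kappa .$$

The last condition is strong controllability in the sense of [7]. A policy may depend on $n,m,\nu,\kappa$ and $T$. It receives no stabilizer, no approximate model and no resets.

## III. The Cost of Switching Too Rarely

**Theorem 1 (Lower bound).** There is an absolute constant $\kappa_0$ with the following property. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all sufficiently large multiples $n$ of $3$, for $m=2n/3$, and for every policy $\pi$ with $N\le c_\varepsilon\log n$ gains, some system in $\mathcal C_{n,m}(3,\kappa_0)$ satisfies

$$\mathbb P\Big(\int_0^nc_t\,dt\ge \exp(n^{1-\varepsilon})\Big)\ge n^{-\varepsilon},\qquad\quad \mathcal R_\pi(T)\ge\exp(n^{1-\varepsilon})\quad\text{for all }T\ge n .$$

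This holds even if the policy knows $A$.

The hard systems are benign once they are known. Their norms, condition numbers and Riccati solutions are bounded independently of $n$.

To see the mechanism, suppose that $r$ input directions have been explored, with $r$ somewhat smaller than $n$. A gain that is strong in many more than $r$ directions closes a loop through a nearly unknown matrix. The characteristic polynomial of that loop then has a nearly random sign at a point far out on the positive real axis. With constant probability there is a fast unstable mode, and the gain must be abandoned quickly. A weak gain must also be abandoned, because $A$ is unstable. In both cases the input stays close to a subspace of dimension $O(r)$ for as long as the gain can be kept. So the explored dimension grows at most geometrically.

## IV. Identification by Doubling

Geometric growth can be attained. Suppose that $k$ columns of $B$ are roughly known. We can then choose $E\in\mathbb R^{m\times k}$ and $Q\in\mathbb R^{n\times k}$ with

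$$Q^\top Q=I,\qquad \|BE-Q\|\le\tfrac14 . \tag{3}$$

For large $g$, the feedback $U=-gEQ^\top X$ holds $y=Q^\top X$ near zero. To do so it must cancel white noise, so the input has power of order $g$ in all $k$ directions while the state hardly moves. This makes the least-squares estimate

$$\widehat{BE}=-\frac1g\Big(\int dX\,y^\top\Big)\Big(\int yy^\top dt\Big)^{-1} \tag{4}$$

very accurate. Condition (3) survives a small tilt of $E$ toward $k$ new input directions, and this reveals $k$ new columns.

Once $B$ is known, we learn $A$ by making the actuated coordinates oscillate. Let $\Omega_0\in\mathbb R^{m\times m}$ be block diagonal, with blocks $2\pi j\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ for $1\le j\le m/2$, and one scalar zero block if $m$ is odd. Put $\Omega=I+\Omega_0$ and $z_0=m^{-1/2}(1,\dots,1)^\top$.

**Algorithm 1: Identification with precision $H$.** Set $h=1/H$, $a=H^{10\nu^2}$ and $g=a^4$. Each integral is taken over the step in which it appears.

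1. *First column.* Let $y=e_1^\top X$. Apply $U=ge_1y$ until $g^2\int y^2dt=H^4$. Set $\hat B_1=gH^{-4}\int y\,dX$ and $k=1$.
2. *Doubling.* Do the following at least once, and repeat until $k=m$.
   - Factor $\hat B_k=QS$ with $Q^\top Q=I$ and $S$ square.
   - Put $E=[e_1,\dots,e_k]S^{-1}$ and $E'=E+(8\kappa)^{-1}[e_{k+1},\dots,e_{2k}]$, where $e_i=0$ for $i>m$.
   - Apply $-gEQ^\top$ and then $-gE'Q^\top$, each for time $h$, and compute (4) for each.
   - Replace $k$ by $\min(2k,m)$. Let $\hat B_k$ be the first $k$ columns of $[\widehat{BE}\,S,\ 8\kappa(\widehat{BE'}-\widehat{BE})]$.
3. *Amplification.* Put $\hat B=\hat B_m$, $F=(\hat B^\top\hat B)^{-1}\hat B^\top$ and $y=z_0^\top FX$. Apply $U=gz_0y$ until $|y|\ge a$.
4. *Oscillation.* For $i=1,\dots,\nu$, put $\omega_i=H^{2i}$ and apply the gain $\omega_i\Omega F$ for time $(\nu+1)/\omega_i$. Return $\hat B$ and
$$\hat A=\Big(\int(dX-\hat BU\,dt)X^\top\Big)\Big(\int XX^\top dt\Big)^{-1}.$$

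The algorithm stops at once and returns zero matrices in any of these cases: $|X|$ reaches $aH$; Step 1 or Step 3 lasts for time $h$; a required inverse does not exist; or some $\hat B_k$ has a singular value outside $[1/(2\kappa),2\kappa]$.

**Theorem 2 (Analysis of Algorithm 1).** For every $\nu$ there is $p=p(\nu)\ge10$ with the following property. Let $(A,B)\in\mathcal C_{n,m}(\nu,\kappa)$ and $H\ge(n\kappa)^p$. Start Algorithm 1 at a stopping time at which $|X|\le H$. It uses at most $2\log_2m+\nu+4$ gains and at most one unit of time. Its total cost and $|X|^2$ never exceed $H^p$. With conditional probability at least $1-e^{-H}$,

$$\big\|[\hat A,\hat B]-[A,B]\big\|\le1/H .$$

The algorithm relies on continuous observation and on gains of polynomial size. By [7], no discrete-time method can give such a guarantee, even for $\nu=1$.

## V. A Policy with Logarithmically Many Gains

### A. Design of the algorithm

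After identification, the policy explores with two stabilizing gains and commits to a third. This is the usual explore-then-commit use of certainty equivalence [2]. A second run of Algorithm 1 is kept in reserve, because an undetected failure would cost exponentially in $T$.

Let $\bar{\mathcal L}$ equal $\mathcal L$ where the latter is defined and has norm at most $2\kappa^2$, and zero elsewhere. Put $\Delta=\frac14[I_m,0]\in\mathbb R^{m\times n}$.

**Algorithm 2: Switching policy for horizon $T$.** Set $H=\max\{(n\kappa)^p,\,T^{1/(2p)}\}$ and $T_1=H^p$.

1. Run Algorithm 1 with precision $H$. Let $L'$ be $\bar{\mathcal L}$ of its output.
2. Apply $L'$ and then $L'+\Delta$, each for time $T_1$. On each period compute $(\int dX\,X^\top)(\int XX^\top dt)^{-1}$, and call the results $\hat D_0$ and $\hat D_1$. Put $\tilde B=16(\hat D_1-\hat D_0)\Delta^\top$ and $\tilde A=\hat D_0-\tilde BL'$.
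3. Let $L''=\bar{\mathcal L}(\tilde A,\tilde B)$ if this is within $1/4$ of $L'$, and $L''=L'$ otherwise. Apply $L''$ from then on.
4. If $|X|$ reaches $H^p$ during Step 2 or 3, run Algorithm 1 with precision $H^{3p}$. Apply $\bar{\mathcal L}$ of its output from then on.

### B. Performance guarantees

**Theorem 3 (Analysis of Algorithm 2).** Algorithm 2 is deterministic and uses at most $4\log_2m+2\nu+12$ gains. For every $T\ge1$ and every system in $\mathcal C_{n,m}(\nu,\kappa)$,

$$\mathcal R_\pi(T)\le(n\kappa)^{C}\sqrt T+(n\kappa)^{C(\nu)},$$

where $C$ is absolute and $C(\nu)$ depends only on $\nu$.

Theorems 1 and 3 together give the threshold.

**Corollary 1 (Switching complexity).** Fix $\nu\ge3$ and $\kappa\ge\kappa_0$, and let $m=2n/3$. On $\mathcal C_{n,m}(\nu,\kappa)$, for every horizon $T\ge1$, some policy with $4\log_2n+O(1)$ gains has worst-case regret at most $\mathrm{poly}(n)\sqrt T$. With $o(\log n)$ gains, the worst-case regret is at least $\exp(n^{1-o(1)})$ for every $T\ge n$.

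If a model within $1/(48\kappa^3)$ of the truth is supplied, Appendix C shows that Steps 2 and 3 alone, with $T_1=\sqrt T$, give regret $(n\kappa)^C\sqrt T$. They use three gains. So the logarithmic number of switches is entirely the price of starting without such a model.

## VI. Concluding Remarks

For the classes in Definition 2 with bounded $\nu$, switching between linear feedbacks can replace both a stabilization oracle and a probing signal, at polynomial cost. In the worst case it needs a number of switches of order $\log n$.

Several questions remain. We have not determined the constant in front of $\log n$, or the best dependence on $\nu$. The lower bound holds in expectation and with probability $n^{-\varepsilon}$; we do not know whether it holds with probability close to one. Sampled observations and unknown horizons are not treated here.

## Appendix A: Proof of Theorem 1 (Lower bound)

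Put

$$\delta=\varepsilon/7,\qquad\lambda=n^{1-6\delta},\qquad\eta=n^{1-5\delta},\qquad r_0=\lceil n^{1-\delta}\rceil .$$

Throughout, $n$ is large in terms of $\delta$. The *energy* of an input outside a subspace is the time integral of its squared distance to that subspace.

### A. The prior and the posterior

Let $A=\operatorname{diag}(I,2I,3I)$, with eigenspaces $\mathcal E_1,\mathcal E_2,\mathcal E_3$ of dimension $n/3$. Let $B$ have independent $\mathcal N(0,1/n)$ entries, and let $B^{(1)},B^{(2)},B^{(3)}$ be its block rows.

For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie in $[\sqrt k-\sqrt l-t,\sqrt k+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$ [13]. So with probability $1-e^{-cn}$, all singular values of $B$ and of each $B^{(i)}$ lie in $[1/10,3]$.

On this event, write $w=(w_1,w_2,w_3)$. Then $w^\top A^jB=\sum_i i^jw_i^\top B^{(i)}$, and invertibility of the Vandermonde matrix gives $\sigma_n([B,AB,A^2B])\ge c$. Linear independence of $e^{-t},e^{-2t},e^{-3t}$ gives $\int_0^1|w^\top e^{-At}B|^2dt\ge c|w|^2$. Hence, without noise, any state $x$ can be steered to zero in unit time at cost $C|x|^2$, so $\|K\|\le C$. Thus $(A,B)\in\mathcal C_{n,m}(3,\kappa_0)$ with probability $1-e^{-cn}$.

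Let $\sigma$ be the first time at which the accumulated cost equals $e^\lambda$. Define

$$J_t=\int_0^tUU^\top ds,\qquad\Sigma_t=(nI+J_t)^{-1},\qquad\hat B_t=\Big(\int_0^t(dX-AX\,ds)U^\top\Big)\Sigma_t .$$

The input energy is bounded up to $\sigma$, so Girsanov's theorem and Bayes' rule apply. At any bounded stopping time $t\le\sigma$, the law of $B$ given $\mathcal F_t$ is that of

$$\hat B_t+G\Sigma_t^{1/2},\qquad G\text{ an }n\times m\text{ standard Gaussian matrix}. \tag{5}$$

Moreover $d\hat B=d\bar W\,U^\top\Sigma$, where the innovation $d\bar W=dX-(AX+\hat BU)dt$ is a Brownian motion up to $\sigma$ [14].

Let $\Pi_t$ be the spectral projection of $J_t$ for eigenvalues above $\eta$. We show that $\hat B_t\Pi_t^\perp$ is small. Put $\Psi=\operatorname{tr}\big(\hat B(\eta I+J)^{-1}\hat B^\top\big)$. Since $(\eta I+J_t)^{-1}$ decreases, the drift of $\Psi$ is at most

$$n\,U^\top\Sigma(\eta I+J)^{-1}\Sigma U=n\frac{d}{dt}\operatorname{tr}f(J_t),\qquad f(x)=\int_0^x\frac{ds}{(\eta+s)(n+s)^2}\le\frac{C\log n}{n^2}.$$

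So $\mathbb E\Psi_t\le C\log n$. Also $\|\hat B_t\Pi_t^\perp\|_F^2\le2\eta\Psi_t$. Therefore

$$\|\hat B_t\Pi_t^\perp\|_F^2\le n^{1-3\delta} \tag{6}$$

except with probability $Cn^{-2\delta}\log n$.

### B. What one gain can explore

Condition on the history at a switching time before $\sigma$, and move the time origin there. Let $L$ be the new gain. Assume (6), and assume that $\operatorname{rank}\Pi\le r$ for an integer $r$ with $r_0\le r<n/9$. Let $t^*$ be the time until the next switch or $\sigma$, whichever comes first.

**Claim.** There are an integer $C_1=C_1(\delta)$ and an event of conditional probability at least $1/4$ on which the following holds, provided $\|B\|\le3$. We have $t^*\le\lambda$, and the input on $[0,t^*]$ has energy at most $n^{2-8\delta}$ outside a subspace of dimension at most $C_1r$.

To prove it, put $M=A+BL$ and

$$s=\max_i\sigma_{3r}(L|_{\mathcal E_i}),\qquad\mu=1+sn^{-\delta},\qquad\ell=\mu n^\delta,\qquad\tau=\lambda/\mu .$$

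We study the process that keeps the gain $L$ on $[0,\tau]$. It agrees with the actual process up to $\min(t^*,\tau)$.

*Step 1: with probability at least $1/3$, $M$ has a real eigenvalue $\zeta\ge\mu$.*

If $s=0$, then $L$ annihilates a nonzero vector of $\mathcal E_1$, and $1=\mu$ is an eigenvalue.

Otherwise let $i$ attain the maximum, and put $z=i+sn^{-\delta}\ge\mu$. There is a $3r$-dimensional subspace of $\mathcal E_i$ on which $|Lx|\ge s|x|$. Impose $\Pi Lx=0$. Also require $Lx$ to be orthogonal to the top $r$ right singular vectors of $\hat B\Pi^\perp$. These are at most $2r$ linear conditions, so they hold on some $r$-dimensional subspace $\mathcal X$.

By (6), $\sigma_{r+1}(\hat B\Pi^\perp)\le n^{-\delta}$. Put $\Gamma=\Sigma^{1/2}L$. For $x\in\mathcal X$ we have $|\Gamma x|\ge|Lx|/\sqrt{2n}$, and so

$$|(zI-A-\hat BL)x|\le2n^{-\delta}|Lx|\le2\sqrt2\,n^{1/2-\delta}|\Gamma x|\le c_0\sqrt r\,|\Gamma x|, \tag{7}$$

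where $c_0$ is the constant of Lemma 1.

Choose a basis $x_1,\dots,x_r$ of $\mathcal X$ for which the vectors $\Gamma x_j$ are orthonormal. Complete it with a basis of $\{x:\Gamma x\perp\Gamma\mathcal X\}$. By (5), $zI-M=zI-A-\hat BL-G\Gamma$. Apply this matrix to the basis vectors and condition on the last $n-r$ images. The vectors $G\Gamma x_1,\dots,G\Gamma x_r$ remain independent and standard Gaussian.

If the last $n-r$ images are dependent, then $\det(zI-M)=0$. If not, project the first $r$ images onto the orthogonal complement of the others. This shows that $\det(zI-M)$ is a fixed nonzero multiple of $\det(Z+G')$. Here $G'$ is $r\times r$ standard Gaussian, and $\|Z\|\le c_0\sqrt r$ by (7).

By Lemma 1, $\det(zI-M)\le0$ with probability at least $1/3$. The characteristic polynomial is positive near $+\infty$, so it then has a real root $\zeta\ge z$.

*Step 2: this eigenvalue forces $t^*\le\tau$.*

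Condition on $B$. Let $w$ be a unit left eigenvector for $\zeta$, and put $y_u=\sqrt\zeta\,w^\top X_{u/\zeta}$. Then $dy=y\,du+d\beta$ for a standard Brownian motion $\beta$. If $\|B\|\le3$, then

$$|MX_t|^2=|AX_t+BU_t|^2\le18c_t . \tag{8}$$

Since $\zeta\tau\ge\lambda$,

$$18\int_0^\tau c_t\,dt\ge\int_0^{\lambda}y_u^2\,du\ge\Big(\int_{\lambda-1}^\lambda y_u\,du\Big)^2 .$$

The last integral is Gaussian with variance at least $ce^{2\lambda}$. So the cost on $[0,\tau]$ exceeds $e^\lambda$, except with probability $Ce^{-\lambda/2}$. When it does, $t^*\le\tau\le\lambda$.

*Step 3: the input has low effective rank.*

Truncate $L$ on each $\mathcal E_i$. This shows that $L$ is within $\sqrt3s\le2\ell$ of a matrix of rank at most $9r$. By (5), Lemma 2 applies in an eigenbasis of $J$. Outside an event of probability $o(1)$, and if $\|B\|\le3$, it gives an orthogonal projection $P$ of rank at most $C(\delta)r$ with

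$$\|P^\perp LM^j\|\le2\ell\rho^j\quad(j\ge0),\qquad\rho=\ell n^{2\delta}. \tag{9}$$

Note that $\ell\tau=n^{1-5\delta}$ and $\rho\tau/r\le n^{-2\delta}$.

Assume $0<t^*\le\tau$; the case $t^*=0$ is trivial. The cost on $[0,t^*]$ is at most $e^\lambda$. By (8), some $t'\in[0,t^*]$ has $|MX_{t'}|^2\le18e^\lambda/t^*$. Let $\mathcal I$ denote integration from $t'$, and put $\tilde W=W-W_{t'}$. Picard iteration gives the pathwise expansion

$$P^\perp U_t=\sum_{j\ge0}P^\perp LM^j\Big(\frac{(t-t')^j}{j!}X_{t'}+(\mathcal I^j\tilde W)_t\Big).$$

We bound its distance, in $L^2[0,t^*]$, from the vector polynomials of degree below $2r$.

Let $\epsilon_k(f)$ be the distance in $L^2[0,\tau]$ from $f$ to the polynomials of degree below $k$. Expansion in Legendre polynomials gives Jackson's inequality $\epsilon_k(f)\le\frac{\tau}{2k}\epsilon_{k-1}(f')$. There are three groups of terms.

- The terms containing $X_{t'}$ matter only for $j\ge2r$. Write $M^jX_{t'}=M^{j-1}MX_{t'}$ and use (9). Each has norm at most $9e^{\lambda/2}(\rho\tau)^j/j!$. Their sum is at most $1$, because $\lambda\le r$.
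- For $j\le r$, Jackson's inequality gives $\epsilon_{2r}(\mathcal I^j\tilde W)\le(\tau/r)^j\epsilon_r(W)$. These noise terms contribute at most $4\ell\,\epsilon_r(W)$.
- For $j>r$, we have $\|\mathcal I^j\tilde W\|_{L^2}\le2\sqrt\tau\,\tau^j\sup|W|/j!$. These contribute at most $2^{-r}\ell\sqrt\tau\sup|W|$.

Here $W$ is measured from the new origin, and the supremum is over $[0,\tau]$. We have $\mathbb E\sup|W|^2\le4n\tau$. Compare $W$ with its linear interpolation at mesh $\tau/r$, and apply Jackson's inequality to the interpolation. This gives $\mathbb E\,\epsilon_r(W)^2\le Cn\tau^2/r$.

So the squared distance is bounded by a function of $W$ with mean at most $C(1+\ell^2\tau^2n/r)\le Cn^{2-9\delta}$. It is at most $n^{2-8\delta}$ with probability $1-o(1)$. The range of $P$ and the $2r$ coefficients of the approximating polynomial span the required subspace.

The three steps succeed together with probability at least $1/3-o(1)$. This proves the claim.

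### C. Induction over the gains

Put $r_j=(C_1+1)^jr_0$. Choose $c_\varepsilon$ so that $N\le c_\varepsilon\log n$ implies $r_N<n/9$ and $4^N\le n^{\delta/2}$.

Let $\mathcal G_j$ be the event that $t_j\wedge\sigma\le j\lambda$, and that the input up to $t_j\wedge\sigma$ has energy at most $jn^{2-8\delta}$ outside some subspace of dimension at most $r_j-r_0$. This event is determined at the bounded stopping time $t_j\wedge\sigma\wedge j\lambda$. The event $\mathcal G_0$ is certain.

On $\mathcal G_j$, eigenvalue interlacing gives

$$\operatorname{rank}\Pi\le r_j-r_0+jn^{2-8\delta}/\eta\le r_j .$$

If $\sigma\le t_j$, then $\mathcal G_j$ implies $\mathcal G_{j+1}$. Otherwise the claim applies, unless (6) fails or $\|B\|>3$. Hence

$$\mathbb P(\mathcal G_{j+1})\ge\tfrac14\mathbb P(\mathcal G_j)-n^{-\delta}.$$

Since $t_N=\infty$ and $N\lambda\le n$, we get $\mathbb P(\sigma\le n)\ge4^{-N}-2n^{-\delta}\ge2n^{-\delta}$. The prior gives mass $1-e^{-cn}$ to $\mathcal C_{n,m}(3,\kappa_0)$. So some system in this class has $\mathbb P(\sigma\le n)\ge n^{-\delta}$. This proves the first assertion.

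Fix that system and $T\ge n$. We may assume that the expected cost on $[0,T]$ is finite. Apply Itô's formula on $[n,T]$ to $(1-e^{-(T-t)/\kappa_0})X_t^\top KX_t$. Using (2) and $X_t^\top KX_t\le\kappa_0c_t$, we obtain

$$\mathbb E\int_n^Tc_t\,dt\ge(T-n-\kappa_0)\operatorname{tr}K .$$

Therefore $\mathcal R_\pi(T)\ge n^{-\delta}e^\lambda-(n+\kappa_0)n\kappa_0\ge\exp(n^{1-\varepsilon})$. ∎

## Appendix B: Proof of Theorem 2 (Analysis of Algorithm 1)

Step 2 has at most $\log_2m+1$ rounds, which gives the number of gains. The bounds on time, state and cost follow from the stopping rules, since $|X|\le aH$ and all gains have norm at most $3\kappa g$.

In this appendix, $\lesssim$ and $O(\cdot)$ hide factors $(n\kappa)^{C(\nu)}$, with $C(\nu)$ independent of $p$. We take $p$ so large that each such factor is at most $H^{1/4}$. We work on the event where the following bounds hold.

- The oscillation of $W$ during the run is at most $H$.
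- Each scalar stochastic integral below is at most $Hq$ in absolute value, for as long as the $L^2$ norm of its integrand is at most the deterministic bound $q$ that we use.
- The stochastic convolution in Step 2 has $L^2$ norm and final value at most $H$ times their root mean squares.

There are at most $Cn^3$ such bounds. By the exponential martingale inequality and Gaussian tails, each fails with probability at most $Cn\exp(-H^2/(8n))$. The total is at most $e^{-H}/2$.

In each step we reset time to zero and put $Z_t=X_0+\int_0^tAX\,ds+W_t$.

*Step 1.* The input energy is at most $H^4$ and the duration is at most $h$. So $|X|\lesssim H^{3/2}$, and the drift of $y$ has $L^2$ norm $O(H^2)$. Also $\|y\|_{L^2}\le H^2/g$. Itô's formula gives $y_t^2\ge t-O(H^4/g)$.

If the step lasted for time $h$, we would have $\int y^2dt\ge h^2/4>H^4/g^2$, which is impossible. So the energy reaches $H^4$, and

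$$|\hat B_1-Be_1|=gH^{-4}\Big|\int y\,(AX\,dt+dW)\Big|\lesssim1/H .$$

*Step 2.* Consider one period with gain $-gEQ^\top$, and assume (3). Put $\Lambda=Q^\top BE$. Then $\|\Lambda-I\|\le1/4$ and $\|e^{-g\Lambda t}\|\le e^{-3gt/4}$. Solving (1) gives

$$X_t=Z_t-gBE\int_0^te^{-g\Lambda(t-u)}Q^\top Z_u\,du .$$

So $\sup|X|\le\frac83\sup|Z|$, and therefore $\sup|X|\le3(|X_0|+H)$. There are at most $2\log_2m+2$ periods. Hence $|X|\lesssim H^{3/2}$ throughout Step 2, and in particular $|X|\le H^2$.

Next, $dy=-g\Lambda y\,dt+Q^\top(AX\,dt+dW)$. The stochastic convolution in its solution has mean square at most $n/g$. Thus $\|y\|_{L^2}+|y_h|\lesssim H^2/\sqrt g$.

Put $Y=\int yy^\top dt$ and $\Xi=\int(AX\,dt+dW)y^\top$. Then $\|\Xi\|\lesssim H^4/\sqrt g$, and

$$y_hy_h^\top-y_0y_0^\top=hI-g(\Lambda Y+Y\Lambda^\top)+Q^\top\Xi+\Xi^\top Q .$$

Evaluate this at a unit eigenvector of $Y$ with the least eigenvalue:

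$$\tfrac52\,g\,\lambda_{\min}(Y)\ge h-|y_h|^2-2\|\Xi\|\ge h/2 .$$

Consequently

$$\|\widehat{BE}-BE\|=g^{-1}\|\Xi Y^{-1}\|\lesssim H^5/a^2 . \tag{10}$$

Suppose that $\hat B_k$ has error at most $1/(16\kappa)$, as it does after Step 1. Then $\|S\|,\|S^{-1}\|\le2\kappa$, so $\|BE-Q\|\le1/8$ and $\|BE'-Q\|\le1/4$. Thus (10) applies to both periods, and the new estimate has error at most $1/a$. By induction, $\|\hat B-B\|\le1/a$.

*Step 3.* Put $b=z_0^\top FBz_0=1+O(1/a)$. Eliminating $\int y\,dt$ from (1) gives

$$X_t=Z_t+b^{-1}Bz_0\,(y_t-z_0^\top FZ_t).$$

While $|y|\le a$ and $t\le h$, it follows that $|X|\lesssim a$ and $|Z|\lesssim a/H$.

The closed-loop matrix has trace $\operatorname{tr}A+gb\ge g/2$. So it has an eigenvalue with real part at least $g/(2n)$. If the gain were kept for time $h$, then $X_h$ would be Gaussian, with a covariance of trace at least $\int_0^he^{gt/n}dt$. In that case $\mathbb P(|X_h|\le aH)\le e^{-H}/2$. Outside this event the step ends before time $h$, at a state

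$$X=\pm a\hat Bz_0+O(a/H). \tag{11}$$

*Step 4.* Let $\zeta(u)=e^{\Omega u}z_0$. The choice of $\Omega$ and $z_0$ gives

$$\|e^{\Omega u}\|=e^u,\qquad\zeta(u+1)=e\,\zeta(u),\qquad\int_0^1(\xi^\top\zeta(u))^2du\ge\frac{|\xi|^2}{m}. \tag{12}$$

During the $i$-th period, use the time variable $u=\omega_it$, and write $x(u)$ for the state. The drift matrix is then $\hat B\Omega F+O(H^{-2})$. Also

$$e^{\hat B\Omega Fu}=I-\hat BF+\hat Be^{\Omega u}F=O(1)\qquad\text{for }0\le u\le\nu(\nu+1).$$

Apply variation of constants and Gronwall's inequality across all periods, starting from (11). In the $i$-th period,

$$x(u)=a_i\hat B\zeta(u)+O(a/H),\qquad0\le u\le\nu+1,$$

where $a_i=\pm ae^{(i-1)(\nu+1)}$. The rescaled input is $v=\Omega Fx=a_i\Omega\zeta+O(a/H)$.

Fix a unit vector $w$, and put $\xi_j=(A^jB)^\top w$. Let $\mathcal I$ denote integration from $u=0$. Iterate the integral form of (1) $\nu$ times. Modulo polynomials of degree below $\nu$,

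$$w^\top x=\sum_{j<\nu}\omega_i^{-j}\,\xi_j^\top\mathcal I^{j+1}v+O(H+a\omega_i^{-\nu}). \tag{13}$$

We choose a period in which one term dominates. Regard $\log|\xi_j|-j\log\omega$ as a line in the variable $\log\omega$. The upper envelope of these lines has at most $\nu-1$ corners. The $\nu$ points $\log\omega_i$ are $2\log H$ apart, so one of them is at distance at least $\log H$ from every corner.

For this $i$, the largest of the numbers $\omega_i^{-j}|\xi_j|$ exceeds all the others by a factor $H$. Call it $\vartheta$, and let $j$ be its index. Strong controllability gives $\vartheta\gtrsim\omega_i^{1-\nu}$. So (13) becomes

$$w^\top x=a_i\omega_i^{-j}\,\xi_j^\top\Omega^{-j}\zeta+O(a\vartheta/H),$$

again modulo polynomials of degree below $\nu$.

The $\nu$-th forward difference with unit step removes these polynomials and multiplies $\zeta$ by $(e-1)^\nu$. By (12), $\|w^\top x\|_{L^2[0,\nu+1]}\gtrsim a\vartheta$. Returning to the original time, and since $w$ was arbitrary,

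$$\int XX^\top dt\succeq a^2H^{-4\nu^2}I .$$

Finally, $\|U\|_{L^2}\lesssim aH^\nu$ and $\|\int dW\,X^\top\|\lesssim aH$. Therefore

$$\|\hat A-A\|\lesssim\frac{\|\hat B-B\|\,aH^{\nu}}{aH^{-2\nu^2}}+\frac{aH}{a^2H^{-4\nu^2}}\le2H^{-5}.$$

The bounds above also show that no early stopping rule is triggered. ∎

## Appendix C: Proof of Theorem 3 (Analysis of Algorithm 2)

The policy uses at most two runs of Algorithm 1 and four further gains, which gives the count. In this appendix, $\lesssim$ hides factors $(n\kappa)^C$ with $C$ absolute. Note that $T\le T_1^2$. Testing the Riccati equation on an eigenvector of $K$ gives $K\succeq I/(3\kappa)$.

*The main case.* Condition on a successful Step 1. Then $|X|^2\le T_1$, and Lemma 3 gives $\|L'-L_\star\|\le1/8$. Consider the process that ignores Step 4 and runs Step 3 for time $T$. Its cost dominates the actual cost of Steps 2 and 3.

All its gains are within $1/2$ of $L_\star$. By (2), $V_t=X_t^\top KX_t$ satisfies

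$$dV_t\le\big(-\tfrac34|X_t|^2+n\kappa\big)dt+2X_t^\top K\,dW_t . \tag{14}$$

Hence, from any starting state $x$,

$$\mathbb E|X_t|^2\lesssim1+|x|^2e^{-3t/(4\kappa)}. \tag{15}$$

Take either period of Step 2. Let $D$ be its closed-loop matrix and $x'$ its final state. Put $Y=\int XX^\top dt$ and $\Xi=\int dW\,X^\top$. By (15), $\mathbb E\|\Xi\|^2\lesssim T_1$ and $\mathbb E|x'|^2\lesssim1$. As in Appendix B, Itô's formula for $XX^\top$ gives

$$2\|D\|\lambda_{\min}(Y)\ge T_1-|x'|^2-2\|\Xi\| .$$

By Markov's inequality, the right side is below $T_1/2$ with probability $\lesssim1/T_1$. The estimation error is $\Xi Y^{-1}$, so $\mathbb E\min(1,\|\hat D-D\|^2)\lesssim1/T_1$. Lemma 3 now gives

$$\mathbb E\|L''-L_\star\|^2\lesssim1/T_1 .$$

By (2) and (15), the expected cost of this process exceeds $T\operatorname{tr}K$ by an amount $\lesssim T_1+T/T_1\le2T_1$. Step 1 adds at most $T_1$.

*The probability of Step 4.* Put $\alpha=1/(4\kappa^2)$. By (14), the drift of $e^{\alpha V}$ is at most $\alpha e^{\alpha V}(n\kappa-|X|^2/4)\le ne^n$. By optional stopping, the process above reaches $|X|=T_1$ with probability at most

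$$\big(e^{\alpha\kappa T_1}+(T+2T_1)ne^n\big)\exp\big(-\alpha T_1^2/(3\kappa)\big)\le e^{-H}.$$

So the probability that Step 1 fails or Step 4 is used before time $T$ is at most $2e^{-H}$.

*The remaining cost.* Until the second run of Algorithm 1 ends, the state and the gains are bounded by $H^{C(\nu)}$. Since $T\le H^{2p}$, so is the cost.

If that run succeeds, (15) bounds the expected subsequent cost by $H^{C(\nu)}$. If it fails, the final closed-loop matrix has norm at most $3\kappa^3$, so the expected subsequent cost is at most $H^{C(\nu)}e^{6\kappa^3T}$. The conditional probability of failure is at most $\exp(-H^{3p})\le e^{-6\kappa^3T}$.

These cases therefore contribute at most $e^{-H}H^{C(\nu)}$, which is bounded in terms of $\nu$. Since $T_1\le\sqrt T+(n\kappa)^{p^2}$, the theorem follows. ∎

## Appendix D: Auxiliary Lemmas

Lemmas 1 and 2 are the random-matrix results used in the lower bound. Lemma 3 is a standard type of perturbation bound (compare [1], [2]), proved here with explicit constants.

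### A. The sign of a shifted Gaussian determinant

**Lemma 1.** There is $c_0>0$ such that the following holds for all large $r$. If $G$ is an $r\times r$ standard Gaussian matrix and $\|Z\|\le c_0\sqrt r$, then $\det(Z+G)$ takes each sign with probability at least $1/3$.

*Proof.* Put $z=c_0\sqrt r$. By orthogonal invariance, we may take $Z$ diagonal with entries in $[0,z]$.

Consider any $k\times k$ matrix $Y=Z+G$ of this form, with the same bound $z$. Let $u_i$ be a unit normal to the columns other than the $i$-th, and put $\alpha_i=|u_i^\top e_i|$. The distance $d_i$ from column $i$ to the span of the others is at most $z\alpha_i+|\xi_i|$, where $\xi_i$ is standard normal. Let $\beta_k\le z^{1/2}$ be the supremum of $\mathbb E(z\alpha_i)^{1/2}$ over all such $Z$ and $i$.

We have $\|Y^{-1}\|_F^2=\sum_id_i^{-2}$. Convexity of $x^{-1/4}$ gives

$$\mathbb E\|Y^{-1}\|_F^{-1/2}\le k^{-1/4}\cdot\frac1k\sum_i\mathbb E\,d_i^{1/2}\le k^{-1/4}(1+\beta_k).$$

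Now take a matrix of size $k+1$, and let $Y$ be obtained by deleting row and column $i$. Let $\gamma^\top$ be row $i$ without its diagonal entry. It is standard Gaussian and independent of $Y$. Up to the order of coordinates, $u_i^\top$ is proportional to $(1,-\gamma^\top Y^{-1})$. So $\alpha_i\le|\gamma^\top Y^{-1}|^{-1}$.

By the same convexity, and because $\mathbb E|\xi_1|^{-1/2}\le2$, we get $\mathbb E[\alpha_i^{1/2}\mid Y]\le2\|Y^{-1}\|_F^{-1/2}$. Thus, for $k\ge r/2$,

$$\beta_{k+1}\le2z^{1/2}k^{-1/4}(1+\beta_k)\le3c_0^{1/2}(1+\beta_k).$$

For small $c_0$ and large $r$, iteration gives $\beta_r\le1/6$.

Given the other columns, $\det(Z+G)$ is a nonzero multiple of $Z_{11}u_1^\top e_1+\xi_1$. Each sign has conditional probability at least $\frac12-\min(1,z\alpha_1)$. Its probability is therefore at least $\frac12-\beta_r\ge\frac13$. ∎

### B. A single gain is slow outside a small subspace

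**Lemma 2.** Let $A$ be as in Appendix A, and let $0<\delta<1$ and $\ell\ge1$. Let $\Pi$ be an orthogonal projection of rank at most $r$. Suppose that, in some orthonormal basis $(v_k)$ of the range of $\Pi^\perp$, the entries $e_i^\top Bv_k$ are independent Gaussians with variances at least $1/(2n)$, and are independent of $B\Pi$. Let $L$ be a fixed matrix within $2\ell$ of a matrix $L^\circ$ of rank at most $9r$.

For $n$ large in terms of $\delta$, the following holds with probability at least $1-12n^{-3/4}$. If $\|B\|\le3$, there is an orthogonal projection $P$ of rank at most $C(\delta)r$ such that

$$\|P^\perp L(A+BL)^j\|\le2\ell\,(\ell n^{2\delta})^j\qquad\text{for all }j\ge0 .$$

*Proof.* Condition on $B\Pi$. Let $P_0$ project onto the sum of the ranges of $\Pi$, $L^\circ$ and $LA^iB\Pi$ for $i=0,1,2$. Its rank is at most $13r$. Put $\tilde L=P_0^\perp L$. Since $(zI-A)^{-1}$ is a quadratic polynomial in $A$,

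$$\|\tilde L\|\le2\ell,\qquad\tilde L(zI-A)^{-1}B\Pi=0 . \tag{16}$$

For $s\in\{0,1\}$ define

$$L_s=P_0L+s\tilde L,\qquad M_s=A+BL_s,\qquad\mathcal H_s(z)=\Pi^\perp L_s(zI-M_s)^{-1}.$$

So $L_1=L$. Put $R_1=20\ell$ and $R_2=n^\delta R_1$. Write $\langle\cdot\rangle_R$ for the mean over the circle $|z|=R$.

*Fractional moments.* This is the argument of [11]. For all but finitely many $z$, the determinant of $zI-M_s$ is almost surely nonzero. It is affine in each entry $t=e_i^\top Bv_k$, and its logarithmic derivative in $t$ is $-v_k^\top\mathcal H_s(z)e_i$. So this entry of $\mathcal H_s(z)$ is either $0$ or $1/(t'-t)$, where $t'\in\mathbb C$ does not depend on $t$.

Its moment of order $1/2$ is at most $2(2n)^{1/4}$. Summing over entries gives $\mathbb E\|\mathcal H_s(z)\|^{1/2}\le3n^{9/4}$. By Markov's inequality, with probability at least $1-12n^{-3/4}$,

$$\big\langle\|\mathcal H_s\|^{1/2}\big\rangle_R\le n^3\qquad\text{for }s\in\{0,1\},\ R\in\{R_1,R_2\}. \tag{17}$$Assume (17) and $\|B\|\le3$. By concavity, $\langle\log(1+3\|\mathcal H_s\|)\rangle_R\le7\log n$.

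*There are few large eigenvalues.* Put $\Gamma(z)=\tilde L(zI-A)^{-1}B$. For $|z|\ge R_1$ we have $\|\Gamma\|\le1/2$. So $\log|\det(I-\Gamma)|$ is harmonic there and vanishes at infinity, and its mean on both circles is zero.

Let $Y_s=\tilde L(zI-M_s)^{-1}B$. The resolvent identity and (16) give $Y_s=\Gamma+\Gamma\mathcal H_sB$. Also $\mathcal H_1B=P_0\mathcal H_1B+Y_1$. Hence $\phi(z)=\det(zI-M_1)/\det(zI-M_0)$ satisfies

$$\phi=\det(I-Y_0)=\det(I-\Gamma-\Gamma\mathcal H_0B),\qquad\frac1\phi=\det(I+Y_1)=\frac{\det(I+\Gamma P_0\mathcal H_1B)}{\det(I-\Gamma)} .$$

Both $\mathcal H_0$ and $P_0\mathcal H_1$ have rank at most $13r$. The first formula bounds $\langle\log|\phi|\rangle_R$ from above, and the second from below. Together they give

$$\big|\langle\log|\phi|\rangle_R\big|\le91\,r\log n,\qquad R\in\{R_1,R_2\}.$$

By Jensen's formula, this mean equals $\mathcal N_1(R)-\mathcal N_0(R)$. Here $\mathcal N_s(R)$ is the sum of $\log^+(|z|/R)$ over the eigenvalues $z$ of $M_s$, with multiplicity.

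The matrix $M_0$ agrees with $A$ on each $\mathcal E_i\cap\ker(P_0L)$. So at most $39r$ of its eigenvalues lie outside $\{1,2,3\}$. If $M_1$ has $q$ eigenvalues of modulus at least $R_2$, then

$$q\,\delta\log n\le\mathcal N_1(R_1)-\mathcal N_1(R_2)\le39r\,\delta\log n+182\,r\log n .$$

Thus $q\le221r/\delta$.

*Removing them.* Let $\mathcal E_\infty$ be the real invariant subspace of $M_1$ belonging to these $q$ eigenvalues. Put $j_0=\lceil16/\delta\rceil$. Let $P$ project onto the sum of the range of $P_0$, the space $L\mathcal E_\infty$, and the ranges of

$$LM_1^j-\tilde L(A+B\tilde L)^j,\qquad0\le j\le j_0 .$$

The $j$-th of these matrices has rank at most $13r(j+1)$. So $\operatorname{rank}P\le C(\delta)r$.

For $j\le j_0$, we get $\|P^\perp LM_1^j\|\le2\ell(9\ell)^j$, which suffices.

For $j>j_0$, note that $P^\perp L(zI-M_1)^{-1}=P^\perp\mathcal H_1(z)$ is analytic on $|z|\ge R_2$, including infinity. The square root of its norm is subharmonic. By (17) and the Poisson inequality, its norm on $|z|=2R_2$ is at most $9n^6$. Cauchy's formula gives

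$$\|P^\perp LM_1^j\|\le9n^6(40\ell n^\delta)^{j+1}\le2\ell(\ell n^{2\delta})^j$$

for large $n$. ∎

### C. Sensitivity of the optimal gain

**Lemma 3.** Let $(A,B)\in\mathcal C_{n,m}(\nu,\kappa)$ and $\|[\hat A,\hat B]-[A,B]\|\le\epsilon\le1/(8\kappa)$. Then $(\hat A,\hat B)$ is stabilizable and $\|\mathcal L(\hat A,\hat B)-L_\star\|\le6\kappa^3\epsilon$.

*Proof.* Put $D=\hat A+\hat BL_\star$. The Riccati equation gives

$$D^\top K+KD+(1-2\kappa\epsilon)(I+L_\star^\top L_\star)\preceq0 .$$

So $D$ is stable. By optimality, $\hat K=\mathcal K(\hat A,\hat B)$ satisfies $\hat K\preceq K/(1-2\kappa\epsilon)$, and in particular $\|\hat K\|\le2\kappa$. Exchanging the two systems gives $K\preceq\hat K/(1-4\kappa\epsilon)$. Hence $\|\hat K-K\|\le4\kappa^2\epsilon$, and $\|\hat B^\top\hat K-B^\top K\|\le2\kappa\epsilon+4\kappa^3\epsilon$. ∎

## References

[1] M. K. Shirani Faradonbeh and M. S. Shirani Faradonbeh, "Reinforcement learning policies in continuous-time linear systems," arXiv:2109.07630, 2021.

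[2] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Advances in Neural Information Processing Systems*, 2019.

[3] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *International Conference on Machine Learning*, 2020.

[4] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[5] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Transactions on Automatic Control*, vol. 31, 1986.

[6] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "Finite-time adaptive stabilization of linear systems," *IEEE Transactions on Automatic Control*, vol. 64, no. 8, 2019.

[7] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Conference on Learning Theory*, 2021.

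[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Conference on Learning Theory*, 2022.

[9] H. Zhou, J. Li, and J. Zhang, "Finite sample analyses for continuous-time linear systems: System identification and online control," arXiv:2509.22741, 2025.

[10] R. Sadeghi Hafshejani and M. K. Shirani Faradonbeh, "A comprehensive analysis of learning-based control policies for stochastic continuous-time systems," arXiv:2612.02657, 2026.

[11] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Communications in Mathematical Physics*, vol. 157, 1993.

[12] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: Universality of ESDs and the circular law," *Annals of Probability*, vol. 38, 2010.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

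[14] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.
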